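# Stable approximation of optimal filters with finite look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal filter is stable along an observation sequence if it forgets every prior. We ask how much a state space model must be changed to make its filter stable, when each transition kernel may be chosen after reading $L$ observations that have not yet been assimilated. In the uniform metric on models with positive bounded potentials, the worst-case answer is exactly $1/(L+1)$. For $L\ge1$, restarting the signal with probability $\epsilon\ge 1/(L+1)$ from a log-optimal distribution stabilises every such model along every observation sequence. The rate of forgetting is exponential above the threshold and polynomial at it, and it does not depend on the model. Conversely, for every $c<1$ there is a model with a Gaussian autoregressive signal such that, for every $L$, each perturbation of size at most $c/(L+1)$ almost surely fails to forget some observation-dependent prior. For models with bounded likelihood ratios, we also identify an exponent that decides whether rare restarts can do without look-ahead, and whether they can be both stable and accurate uniformly over time.

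## 1. Introduction

### 1.1. State space models and optimal filters

Consider a Markov signal $X_t$, with prior $\pi_0$ and transition kernels $\kappa_t$, which is seen through noisy observations $Y_t$. Once the observations $y=(y_1,y_2,\dots)$ are fixed, the likelihood of $y_t$ is a function $g_t$ of the state, called the potential. The triple $\mathcal S=\{\pi_0,\kappa,g\}$ is a *state space model*. It determines the conditional law $\pi_t$ of $X_t$ given $y_1,\dots,y_t$, which is the *optimal filter*. We write $\pi_t=\Phi_{t|0}(\pi_0)$.

### 1.2. Stability of the optimal filter

The model is *stable* if $\Phi_{t|0}(\mu)$ and $\Phi_{t|0}(\mu')$ merge in total variation for all priors $\mu,\mu'$. This is the definition used by Crisan, López-Yela and Miguez [4]. The observations are fixed first, so the priors may depend on them.

Pathwise results of this kind are classical for mixing kernels [5], and a general sufficient criterion is given in [1]. Weaker assumptions suffice when the priors are fixed first and the observations are random [2, 6]. In particular, van Handel [14] proved that every fixed pair of priors is almost surely forgotten if the signal is aperiodic and positive Harris recurrent and the observation densities are positive.

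Another approach is to replace a given model by a nearby stable one. Truncated potentials were used for this purpose in [10, 13], and constrained models are studied in [7]. The authors of [4] asked whether stable filters are many or few. They introduced a topology of pointwise convergence on models, together with a stronger uniform metric $D_{\mathfrak M}$, and they constructed stable approximations under regularity assumptions on the kernels. Some of their approximations use *reshaped* kernels, which restart the signal from a distribution computed from the data.

A change of kernel that depends on the data raises a question about timing. Which observations must be known in order to choose it? We have not found this question in the literature. Look-ahead is familiar in sequential Monte Carlo [11], where it improves the sampling of a given model. Here it is used to change the model.

### 1.3. Contributions

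We say that an approximation scheme has *look-ahead* $L$ if its kernel at time $t$ depends only on $y_1,\dots,y_{t+L-1}$. Schemes with $L\le1$ can be run online. Its *size* is its distance from the original model in $D_{\mathfrak M}$. Our main result is the identity

$$
\sup_{\text{models}}\ \inf\{\text{size of a stabilising scheme with look-ahead }L\}=\frac1{L+1},\qquad L\ge0,
$$

where the supremum is over models with positive bounded potentials. More precisely, we prove the following.

- **Upper bound (Theorem 3.3).** For $L\ge1$, a single restart rule stabilises every such model, along every observation sequence, at size $1/(L+1)$. Any larger restart probability gives exponential forgetting. The bounds are explicit and independent of the model, and no mixing, drift or continuity assumption is made.
- **Lower bound (Theorem 4.1).** No smaller size works for all models, even if the signal is a stationary Gaussian autoregression and arbitrary changes of the kernels and potentials are allowed. In particular, online schemes cannot guarantee any size below $1/2$. At the threshold, restarts admit no model-independent rate faster than $1/(t+1)$ (Proposition 4.5).
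- **Individual models (Theorems 5.1 and 5.3).** Suppose that likelihood ratios are bounded. Let $r$ be the exponential rate at which the best prior in hindsight outperforms $\pi_0$ in likelihood. Without look-ahead, the critical restart probability is $1-e^{-r}$. Vanishingly rare restarts can be both stable and uniformly accurate if and only if $r=0$.

The value $1/(L+1)$ comes from a competition between two kinds of path. A path that fits all future observations never needs to restart. A restarted path can be made to fit only $L$ observations, after which it must have restarted again. There are $L$ possible times for that restart, each with odds $\epsilon/(1-\epsilon)$. Restarted paths therefore prevail when $L\epsilon/(1-\epsilon)\ge1$. The difficulty is that, in a general model, different states are best for different horizons. We show that a log-optimal mixture of states serves all $L$ horizons with no loss in the threshold.

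Several ingredients are borrowed. Restart kernels appear in [4] and, in online learning, as the fixed-share update [8]. The optimality condition in Lemma 3.1 is that of Kelly's log-optimal portfolio [9], [3, Ch. 16]. The passage from backward likelihoods to forgetting follows [1, 5]. The idea of using small perturbations to follow the fastest growing solution goes back to Millionshchikov's work on linear differential equations [12].

### 1.4. Organisation of the paper

Section 2 defines the models and the schemes. Section 3 proves the upper bound, and Section 4 gives the example that matches it. Section 5 treats individual models and accuracy over time. Section 6 concludes. Three estimates are proved in the appendices.

### 1.5. Notation

- $\mathcal P(\mathcal X)$ is the set of probability measures on $\mathcal X$, and $D_{tv}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.
- $(f,\mu)=\int f\,d\mu$. For $f>0$, $f\cdot\mu$ is the probability measure proportional to $f\,d\mu$.
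- A kernel $\kappa$ acts on measures as $\kappa\mu$, and on functions as $\kappa f(x)=\int f(x')\kappa(dx'|x)$.
- $y_{s:t}=(y_s,\dots,y_t)$ and $\mathcal F_t=\sigma(Y_{1:t})$.
- Objects that belong to an approximate model carry a prime.

## 2. State space models and approximation schemes

### 2.1. Models and likelihoods

Let $\mathcal X$ be a standard Borel space. A hidden Markov model $\mathcal H$ consists of a prior $\pi_0$, Markov kernels $\kappa_t$ on $\mathcal X$, and observation densities $g_t(y_t|x)$ with respect to a $\sigma$-finite measure $\lambda$ on a space $\mathcal Y$. We denote the law of the resulting process by $\mathbb P$. The following assumption is in force throughout.

**Assumption 2.1.** For each $t$ and $y_t$, the function $g_t(y_t|\cdot)$ is strictly positive and bounded. No uniformity in $t$ or $y_t$ is required.

An observation sequence $y$ gives the model $\mathcal S(y)=\{\pi_0,\kappa,g\}$, with $g_t=g_t(y_t|\cdot)$. Its prediction-update operators are

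$$
\Phi_t(\mu)=g_t\cdot\kappa_t\mu,\qquad \Phi_{t|s}=\Phi_t\circ\dots\circ\Phi_{s+1}.
$$

The filter is $\pi_t=\Phi_{t|0}(\pi_0)$ and the predictive measure is $\xi_t=\kappa_t\pi_{t-1}$.

For $1\le u\le v$, let $b_{u,v}(x)$ be the likelihood of $y_{u:v-1}$ given $X_u=x$. Thus

$$
b_{v,v}=1,\qquad b_{u,v}=g_u\,\kappa_{u+1}b_{u+1,v}\quad(u<v).
$$

These functions are positive and bounded. If $\zeta$ is the law of $X_v$ given $X_u=x$ and $y_{u:v-1}$, the Markov property gives

$$
b_{u,w}(x)=b_{u,v}(x)\,(b_{v,w},\zeta),\qquad u\le v\le w. \tag{2.1}
$$

The likelihood of $y_{1:t}$ under a prior $\mu$ is

$$
Z_t(\mu)=(b_{1,t+1},\kappa_1\mu)=\prod_{s=1}^t\big(g_s,\kappa_s\Phi_{s-1|0}(\mu)\big). \tag{2.2}
$$

It is linear in $\mu$, and $Z_0=1$.

### 2.2. Schemes with look-ahead

The uniform metric of [4] is

$$
D_{\mathfrak M}(\mathcal S,\mathcal S')=D_{tv}(\pi_0,\pi_0')+\sup_{t,x}D_{tv}\big(\kappa_t(\cdot|x),\kappa_t'(\cdot|x)\big)+\sup_{t,x}|g_t(x)-g_t'(x)|.
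$$

**Definition 2.2.** A *scheme* for $\mathcal H$ assigns a model $\mathcal S'(y)=\{\pi_0,\kappa',g'\}$ to each observation sequence $y$. Its *size* is $\sup_yD_{\mathfrak M}(\mathcal S(y),\mathcal S'(y))$. It has *look-ahead* $L\ge0$ if each $\kappa_t'$ depends on $y$ only through $y_{1:t+L-1}$.

The potentials $g'$ may depend on the whole of $y$. This freedom only strengthens the lower bound, since our constructions leave the potentials unchanged.

A *restart scheme* with probability $\epsilon\in(0,1)$ has $g'=g$ and

$$
\kappa_t'(\cdot|x)=(1-\epsilon)\kappa_t(\cdot|x)+\epsilon\nu_t,\qquad \nu_t\in\mathcal P(\mathcal X). \tag{2.3}
$$

Its size is at most $\epsilon$. We always write $\eta=\epsilon/(1-\epsilon)$. Summing over the restart times gives

$$
Z_t'(\mu)=(1-\epsilon)^t\sum_{j\ge0}\ \sum_{1\le u_1<\dots<u_j\le t}Z_{u_1-1}(\mu)\prod_{i=1}^j\eta\,(b_{u_i,u_{i+1}},\nu_{u_i}), \tag{2.4}
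$$

where $u_{j+1}=t+1$. The term $j=0$ shows that $Z_t'(\mu)\ge(1-\epsilon)^tZ_t(\mu)$.

### 2.3. Stability and the growth of likelihoods

**Definition 2.3.** A model is *stable* if $D_{tv}(\Phi_{t|0}(\mu),\Phi_{t|0}(\mu'))\to0$ for all $\mu,\mu'\in\mathcal P(\mathcal X)$. It is *weakly stable* if this holds whenever $\mu$ and $\mu'$ are mutually absolutely continuous.

We shall detect instability by comparing likelihoods.

**Lemma 2.4.** Suppose that $\sup g_t\le R\inf g_t$ for all $t$. Then

$$
\big|\log(g_t,\xi)-\log(g_t,\xi')\big|\le(R-1)D_{tv}(\xi,\xi'),\qquad \xi,\xi'\in\mathcal P(\mathcal X). \tag{2.5}
$$

Consequently, if $D_{tv}(\Phi_{t|0}(\mu),\Phi_{t|0}(\mu'))\to0$, then $t^{-1}\log\big(Z_t(\mu)/Z_t(\mu')\big)\to0$.

*Proof.* The two integrals are at least $\inf g_t$, and they differ by at most $(\sup g_t-\inf g_t)D_{tv}(\xi,\xi')$. This gives (2.5). Now apply (2.5) to each factor in (2.2), and use the fact that Markov kernels do not increase $D_{tv}$. ∎

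## 3. Stable approximate filters

### 3.1. Log-optimal restarts

Fix $L\ge1$ and a sequence $y$, and put $\delta_u=3^{-u}$. Note that $\prod_{u\ge1}(1+\delta_u)<2$. We choose the restart law at time $u$ so that it nearly maximises

$$
\nu\mapsto\sum_{k=1}^L\log(b_{u,u+k},\nu).
$$

Each of the next $L$ horizons receives the same weight.

**Lemma 3.1.** For each $u\ge1$ there is $\nu_u\in\mathcal P(\mathcal X)$, depending on $y$ only through $y_{u:u+L-1}$, such that

$$
\sum_{k=1}^L\frac{(b_{u,u+k},\zeta)}{(b_{u,u+k},\nu_u)}\le L(1+\delta_u)\qquad\text{for all }\zeta\in\mathcal P(\mathcal X). \tag{3.1}
$$

It can be chosen with at most $L+1$ atoms.

*Proof.* Let $V\subset(0,\infty)^L$ be the convex hull of the vectors $(b_{u,u+k}(x))_{1\le k\le L}$, $x\in\mathcal X$. It is bounded, and it depends only on $y_{u:u+L-1}$. The function $\prod_kp_k$ attains its maximum over the closure of $V$ at a point $p^*$ with positive coordinates.

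For $p\in V$, the derivative of $\sum_k\log\big(p_k^*+h(p_k-p_k^*)\big)$ at $h=0$ is nonpositive. Hence $\sum_kp_k/p_k^*\le L$, and in particular

$$
\sum_{k=1}^L b_{u,u+k}(x)/p_k^*\le L\qquad\text{for all }x.
$$

Choose $\tilde p\in V$ with $\tilde p_k\ge p_k^*/(1+\delta_u)$ for all $k$. By Carathéodory's theorem, $\tilde p_k=(b_{u,u+k},\nu_u)$ for a probability measure $\nu_u$ with at most $L+1$ atoms. Integrating the last display against $\zeta$ gives (3.1). ∎

We call (2.3) with these laws the *log-optimal restart scheme*. It has look-ahead $L$, and the laws $\nu_u$ do not depend on $\epsilon$. Every statement in this section concerns one fixed $y$, so measurability in $y$ plays no role.

### 3.2. A bound on the backward likelihoods

Fix a horizon $t$ and put $N=t+1$. Starting from $U_N=1$, define backwards in $u\le t$

$$
B_u=\sum_{v=u+1}^Nb_{u,v}\,U_v,\qquad U_u=\eta\,(B_u,\nu_u). \tag{3.2}
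$$

Then $B_t=g_t$ and, for $u<t$,

$$
B_u=g_u\,(\kappa_{u+1}B_{u+1}+U_{u+1})=(1-\epsilon)^{-1}g_u\,\kappa_{u+1}'B_{u+1}. \tag{3.3}
$$

Thus $B_u(x)$ is proportional to the likelihood of $y_{u:t}$ given $X_u=x$ in the approximate model. The next lemma is the key estimate. It says that no state is much better placed than a restart, however distant the horizon is.

**Lemma 3.2.** Suppose that $\theta:=L\eta\ge1$, and set

$$
K_n=2L^2\min\Big\{n,\frac1{\theta-\sqrt\theta}\Big\},
$$

with $1/0=\infty$. Then $B_u(x)\le K_{N-u}\,U_u$ for all $1\le u\le t$ and $x\in\mathcal X$.

*Proof.* Fix $u$ and $x$. Put $G_v=b_{u,v}(x)U_v$ for $u\le v\le N$, and $G_v=0$ for $v>N$. Then

$$
G_u=U_u,\qquad B_u(x)=\sum_{v>u}G_v.
$$

Let $u\le v<N$, and let $\zeta$ be the measure in (2.1). For $1\le k\le L$ define

$$
\rho_k=\frac{(b_{v,v+k},\zeta)}{(b_{v,v+k},\nu_v)}=\frac{b_{u,v+k}(x)}{b_{u,v}(x)\,(b_{v,v+k},\nu_v)}.
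$$

By (3.1), $\sum_k\rho_k\le L(1+\delta_v)$. We keep at most the first $L$ terms of the sum defining $U_v$ and apply the Cauchy–Schwarz inequality. This gives

$$
G_v\ \ge\ \eta\sum_{k=1}^L\frac{G_{v+k}}{\rho_k}\ \ge\ \frac{\eta}{L(1+\delta_v)}\Big(\sum_{k=1}^L\sqrt{G_{v+k}}\Big)^2. \tag{3.4}
$$

To absorb the factors $1+\delta_v$, put

$$
P_v=\prod_{j=u}^{v-1}(1+\delta_j)\in[1,2],\qquad a_v=\sqrt{G_v/P_v}.
$$

Since $P_{v+k}\ge P_v(1+\delta_v)$ for $k\ge1$, inequality (3.4) yields the linear inequality

$$
a_v\ge\frac{\sqrt\theta}{L}\sum_{k=1}^La_{v+k}. \tag{3.5}
$$

It also holds for $v\ge N$, where its right-hand side vanishes.

Now consider the weighted sums

$$
T_v=\frac1L\sum_{k=1}^L(L+1-k)\,a_{v+k}.
$$

For $v>u$ we have $a_v\le T_{v-1}$ and, by (3.5),

$$
T_{v-1}-T_v=a_v-\frac1L\sum_{k=1}^La_{v+k}\ge(1-\theta^{-1/2})\,a_v\ge0.
$$

It follows that

$$
\max_{v>u}a_v\le T_u,\qquad(1-\theta^{-1/2})\sum_{v>u}a_v\le T_u.
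$$

Moreover, (3.5) at $v=u$ gives $T_u\le\sum_{k=1}^La_{u+k}\le L\theta^{-1/2}a_u$. Only $N-u$ of the terms $a_v$ with $v>u$ are nonzero. Therefore

$$
B_u(x)\le2\sum_{v>u}a_v^2\le\frac{2L^2a_u^2}{\theta}\min\Big\{N-u,\frac1{1-\theta^{-1/2}}\Big\}\le K_{N-u}\,a_u^2.
$$

As $a_u^2=U_u$, the proof is complete. ∎

### 3.3. Stability of the restarted model

**Theorem 3.3.** Let $L\ge1$ and $1/(L+1)\le\epsilon<1$, and put $\theta=L\epsilon/(1-\epsilon)$. For every model satisfying Assumption 2.1, every observation sequence, all $0\le s<t$ and all $\mu,\mu'\in\mathcal P(\mathcal X)$, the log-optimal restart scheme satisfies

$$
D_{tv}\big(\Phi'_{t|s}(\mu),\Phi'_{t|s}(\mu')\big)\le\min\left\{(t-s+1)^{-1/(3L^2)},\ \Big(1+\frac{\theta-\sqrt\theta}{2L^2}\Big)^{-(t-s)}\right\}.
$$

In particular, it is stable for $\epsilon=1/(L+1)$ and exponentially stable for $\epsilon>1/(L+1)$.

*Proof.* The assumption on $\epsilon$ is equivalent to $\theta\ge1$. For $s<u\le t$, define the Markov kernel

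$$
M_u(dx'|x)=\frac{\kappa_u'(dx'|x)\,B_u(x')}{\kappa_u'B_u(x)}.
$$

By (3.3), the normalising factors telescope in the product of these kernels. Hence

$$
\Phi'_{t|s}(\mu)=M_t\cdots M_{s+1}\hat\mu,\qquad\text{where }\hat\mu=(\kappa'_{s+1}B_{s+1})\cdot\mu.
$$

Keeping only the restart part of $\kappa_u'$ and using Lemma 3.2, we obtain

$$
M_u(\cdot|x)\ge\frac{U_u}{\kappa_uB_u(x)+U_u}\,(B_u\cdot\nu_u)\ge\frac1{1+K_{N-u}}\,(B_u\cdot\nu_u).
$$

The measure on the right does not depend on $x$. So $M_u$ contracts $D_{tv}$ by the factor $1-(1+K_{N-u})^{-1}$, and

$$
D_{tv}\big(\Phi'_{t|s}(\mu),\Phi'_{t|s}(\mu')\big)\le\prod_{n=1}^{t-s}\Big(1-\frac1{1+K_n}\Big).
$$

The first bound follows from $1+K_n\le3L^2n$ and $\sum_{n=1}^{t-s}1/n\ge\log(t-s+1)$. The second follows from $K_n\le2L^2/(\theta-\sqrt\theta)$. ∎

## 4. Example: a filter that needs the full look-ahead

### 4.1. State space model

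Let $\mathcal X=\mathbb R$ and consider the stationary signal

$$
X_t=\tfrac12X_{t-1}+W_t,\qquad \pi_0=\mathcal N(0,4/3),
$$

where the $W_t$ are independent standard normal variables.

Fix an integer $m>3$ and let $\mathcal Y=\{1,\dots,m^2\}$. Choose a sequence $\chi_3,\chi_4,\dots$ in $\mathcal Y$ in which every finite word occurs infinitely often. The intervals

$$
J_k=[2^k-k,\,2^k+k],\qquad k\ge3,
$$

are disjoint. Set $\chi(x)=\chi_k$ on $J_k$, and $\chi(x)=1$ elsewhere. The observation density is

$$
g(y|x)=\begin{cases}m,&y=\chi(x),\\1,&y\ne\chi(x),\end{cases}
$$

with respect to counting measure divided by $m^2+m-1$. We call this model $\mathcal H_m$.

It has two properties that we need. First, no observation is easy to predict. Each value has probability at most $m/(m^2+m-1)\le1/m$ given the state, so

$$
\mathbb P(Y_t=y\,|\,\mathcal F_{t-1})\le1/m\qquad\text{for all }y\in\mathcal Y. \tag{4.1}
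$$

Second, a signal that starts far away descends through the intervals $J_k$ in order:

$$
\inf_{x\in J_{k+1}}\kappa(J_k|x)\ge\mathbb P\big(|W_1|\le(k-1)/2\big)\longrightarrow1\qquad(k\to\infty). \tag{4.2}
$$

A suitable starting point can therefore fit any prescribed finite string of observations.

### 4.2. Instability of nearby models

**Theorem 4.1.** For every $c\in(0,1)$ there is an $m$ with the following property. For every $L\ge0$ and every scheme for $\mathcal H_m$ with look-ahead $L$ and size at most $c/(L+1)$, the model $\mathcal S'(Y)$ is $\mathbb P$-almost surely not weakly stable.

The proof compares the likelihood of $\pi_0$ with that of a prior chosen in hindsight. Put $\beta=3/m$ and

$$
\alpha_k=\begin{cases}\epsilon(1-\epsilon)^{k-1},&1\le k\le L,\\ \epsilon\,\beta^{k-L},&k>L,\end{cases}
\qquad A(z)=\sum_{k\ge1}\alpha_kz^{-k}.
$$

**Lemma 4.2.** Consider a scheme for $\mathcal H_m$ with look-ahead $L$ and size at most $\epsilon\in(0,1)$. If $z>\beta$ and $A(z)<1$, then almost surely

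$$
Z_t'(\pi_0)\le\big((m+\epsilon)z\big)^t\qquad\text{for all large }t.
$$

*Proof.* See Appendix A. ∎

**Lemma 4.3.** Consider a scheme for $\mathcal H_m$ of size at most $\epsilon\in(0,1)$. For every $y$ there is a prior $\mu$, equivalent to $\pi_0$, such that

$$
Z_t'(\mu)\ge\frac{(1-\epsilon)^t(m-\epsilon)^t}{4t(t+1)}\qquad\text{for all }t\ge1.
$$

*Proof.* Given $n\ge1$, there are arbitrarily large integers $\ell$ such that $\chi_{\ell-j}=y_j$ for $1\le j\le n$. Let $\mu_n=\pi_0(\cdot\,|J_\ell)$. If $x\in J_{\ell-j+1}$, then

$$
\kappa_j'(J_{\ell-j}|x)\ge\kappa(J_{\ell-j}|x)-\epsilon,
$$

and $g_j'\ge m-\epsilon$ on $J_{\ell-j}$. By (4.2), taking $\ell$ large enough gives $Z_n'(\mu_n)\ge\frac12(1-\epsilon)^n(m-\epsilon)^n$. The prior

$$
\mu=\frac12\pi_0+\sum_{n\ge1}\frac{\mu_n}{2n(n+1)}
$$

is equivalent to $\pi_0$, and the claim follows from the linearity of $Z_t'$. ∎

*Proof of Theorem 4.1.* Let $\epsilon=c/(L+1)$ and

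$$
z_0=(1-\epsilon)(1-2\epsilon/m)\le(1-\epsilon)\frac{m-\epsilon}{m+\epsilon}.
$$

Bernoulli's inequality gives

$$
(1-2\epsilon/m)^{L+1}\ge1-2/m,\qquad z_0^{L+1}\ge d:=(1-c)(1-2/m).
$$

In particular $z_0\ge d$ and $z_0^L\ge d$. We also have $L\epsilon/(1-\epsilon)=cL/(L+1-c)\le c$. If $\beta<d$, splitting the series at $k=L$ yields

$$
A(z_0)\le\frac{c}{1-2/m}+\frac{\beta}{d(d-\beta)}.
$$

The right-hand side does not depend on $L$, and it tends to $c$ as $m\to\infty$. Fix $m$ so large that $\beta<d$ and this bound is less than $1$. By continuity, $A(z)<1$ for some $z\in(\beta,z_0)$.

Lemmas 4.2 and 4.3 now show that, for almost every $y$, there is a prior $\mu$ equivalent to $\pi_0$ with

$$
\liminf_{t\to\infty}\frac1t\log\frac{Z_t'(\mu)}{Z_t'(\pi_0)}\ge\log\frac{z_0}{z}>0.
$$

Since $1-\epsilon\le g_t'\le m+\epsilon$, Lemma 2.4 applies to $\mathcal S'(y)$. It shows that the filters started from $\mu$ and $\pi_0$ do not merge. ∎

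The order of quantifiers matters here. The model $\mathcal H_m$ satisfies the hypotheses of van Handel's theorem [14], so it almost surely forgets any pair of priors chosen before the data. The prior in Lemma 4.3 is chosen after the data, as Definition 2.3 allows.

### 4.3. The exact threshold

Let $\epsilon_L(\mathcal H)$ be the infimum of the sizes of schemes with look-ahead $L$ for which $\mathcal S'(y)$ is stable for every $y$.

**Corollary 4.4.** For every $L\ge0$,

$$
\sup_{\mathcal H}\epsilon_L(\mathcal H)=\frac1{L+1},
$$

where the supremum is over all models satisfying Assumption 2.1. The value is unchanged if stability is replaced by weak stability, or if it is required only for $\mathbb P$-almost every $y$.

*Proof.* The lower bound is Theorem 4.1. For $L\ge1$ the upper bound is Theorem 3.3. For $L=0$, replace every kernel by $\kappa_t'(\cdot|x)=\pi_0$. This scheme is stable and has size at most $1$. ∎

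The polynomial rate at the threshold is not an artefact of our restart rule.

**Proposition 4.5.** Let $L\ge1$, $\epsilon=1/(L+1)$ and $t\ge1$. Then

$$
\liminf_{m\to\infty}\ \inf\ \sup_{y,\mu,\mu'}D_{tv}\big(\Phi'_{t|0}(\mu),\Phi'_{t|0}(\mu')\big)\ge\frac1{t+1},
$$

where the infimum is over restart schemes for $\mathcal H_m$ with probability $\epsilon$ and look-ahead $L$.

*Proof.* See Appendix B. ∎

**Remark 4.6.** The metric $D_{\mathfrak M}$ is not invariant under rescaling of the potentials, and $\mathcal H_m$ is normalised so that $g\ge1$. For schemes that change only the kernels, the normalisation is irrelevant.

## 5. Uniform approximation over time

Closeness in $D_{\mathfrak M}$ does not imply that the two filters stay close for all time. We now ask when restarts achieve this as well, and when they can do without look-ahead. Both answers involve the exponent

$$
r(y)=\limsup_{t\to\infty}\frac1t\log\frac{Z_t^*}{Z_t(\pi_0)}\ge0,\qquad\text{where }Z_t^*=\sup_xZ_t(\delta_x).
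$$

It is a universally measurable function of $y$.

It is observed in [4] that replacing $\kappa_t(\cdot|x)$ by $\xi_t$ gives a stable model with the same filter. We use this replacement as a restart.

**Theorem 5.1.** The restart scheme with $\nu_t=\xi_t$ has look-ahead $0$. It satisfies $\Phi'_{t|0}(\pi_0)=\pi_t$ and, for every prior $\mu$ and $t\ge1$,

$$
D_{tv}\big(\Phi'_{t|0}(\mu),\pi_t\big)\le\frac{(1-\epsilon)^t}{\epsilon}\,\frac{Z_t(\mu)}{Z_t(\pi_0)}. \tag{5.1}
$$

In particular, if $\epsilon>1-e^{-r(y)}$, then $\mathcal S'(y)$ forgets all priors at a common exponential rate.

*Proof.* The measure $\xi_t$ depends only on $y_{1:t-1}$. Put $w_t=(1-\epsilon)^tZ_t(\mu)/Z_t(\pi_0)$. We claim that $\Phi'_{t|0}(\mu)$ is proportional to

$$
\Gamma_t=w_t\,\Phi_{t|0}(\mu)+\epsilon(w_0+\dots+w_{t-1})\,\pi_t.
$$

This is true for $t=0$. Moreover,

$$
\kappa_{t+1}'\Gamma_t=(1-\epsilon)w_t\,\kappa_{t+1}\Phi_{t|0}(\mu)+\epsilon(w_0+\dots+w_t)\,\xi_{t+1},
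$$

and multiplying by $g_{t+1}/(g_{t+1},\xi_{t+1})$ gives $\Gamma_{t+1}$. The claim follows by induction.

Taking $\mu=\pi_0$ proves the first identity. Since $w_0=1$, the relative weight of $\Phi_{t|0}(\mu)$ in $\Gamma_t$ is at most $w_t/\epsilon$, which is (5.1). Finally, $Z_t(\mu)\le Z_t^*$. ∎

For a fixed $\mu$, the ratio in (5.1) is a nonnegative martingale under $\mathbb P$, and so it is almost surely bounded. Each fixed prior is therefore almost surely forgotten for every $\epsilon>0$. Look-ahead is needed only to forget all priors at once.

The converse to Theorem 5.1 uses bounded likelihood ratios.

**Assumption 5.2.** There is $R\in(1,\infty)$ such that $g_t(y_t|x)\le R\,g_t(y_t|x')$ for all $t,y_t,x,x'$.

**Theorem 5.3.** Let Assumption 5.2 hold, and consider a restart scheme with probability $\epsilon$. Write $\pi_t'=\Phi'_{t|0}(\pi_0)$.

(i) Whatever the look-ahead, if $\mathcal S'(y)$ is stable, then

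$$
\limsup_{t\to\infty}\frac1t\sum_{s=1}^tD_{tv}(\pi_s',\pi_s)\ge\frac{r(y)+\log(1-\epsilon)}{R-1}-\epsilon.
$$

(ii) Suppose that the scheme has look-ahead $L$ and that the laws $\nu_t$ depend measurably on the observations. Then $\mathcal S'(Y)$ is unstable almost surely on the event

$$
\big\{e^{r(Y)}>1+\eta R^L\big\}.
$$

For $L=0$, this is the event $\{\epsilon<1-e^{-r(Y)}\}$.

*Proof.* Choose $x_n$ with $Z_n(\delta_{x_n})\ge Z_n^*/2$, and put $\mu=\sum_{n\ge1}\delta_{x_n}/(n(n+1))$. By (2.4),

$$
Z_t'(\mu)\ge\frac{(1-\epsilon)^tZ_t^*}{2t(t+1)}.
$$

If $\mathcal S'(y)$ is stable, Lemma 2.4 lets us replace $\mu$ by $\pi_0$ at the exponential scale. Hence

$$
\limsup_{t\to\infty}\frac1t\log\frac{Z_t'(\pi_0)}{Z_t(\pi_0)}\ge r(y)+\log(1-\epsilon). \tag{5.2}
$$

The predictive measures satisfy $D_{tv}(\xi_s',\xi_s)\le\epsilon+D_{tv}(\pi'_{s-1},\pi_{s-1})$. Bounding the left-hand side of (5.2) by means of (2.2) and (2.5) proves (i).

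Under the hypotheses of (ii), Appendix C shows that almost surely

$$
\limsup_{t\to\infty}\frac1t\log\frac{Z_t'(\pi_0)}{Z_t(\pi_0)}\le\log(1-\epsilon+\epsilon R^L). \tag{5.3}
$$

Together, (5.2) and (5.3) give $e^{r(Y)}\le1+\eta R^L$ almost surely on the set where $\mathcal S'(Y)$ is stable. ∎

**Corollary 5.4.** Let Assumption 5.2 hold.

(a) For a given $y$, there exist stable restarted models with $\epsilon\to0$ and $\sup_tD_{tv}(\pi_t',\pi_t)\to0$ if and only if $r(y)=0$.

(b) If $r(Y)=0$ almost surely, then look-ahead $0$ suffices for almost sure stability, for every $\epsilon\in(0,1)$. Otherwise there is a constant $C$ such that every almost surely stable measurable restart scheme with $\epsilon\le1/2$ has look-ahead

$$
L\ge\frac{\log(1/\epsilon)}{\log R}-C.
$$

*Proof.* Part (a) follows from Theorems 5.1 and 5.3(i). The first claim of (b) follows from Theorem 5.1. For the second, choose $r_0>0$ with $\mathbb P(r(Y)\ge r_0)>0$. Theorem 5.3(ii) then gives $e^{r_0}-1\le\eta R^L\le2\epsilon R^L$. ∎

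**Remark 5.5.** Both cases occur. If $\mathcal X$ is finite and $\pi_0$ charges every state, then $r=0$.

For the other case, let $X_t=2X_{t-1}\bmod1$ with $\pi_0$ uniform. Let $Y_t$ be the leading binary digit of $X_t$, flipped with probability $p\in(0,1/2)$. Then $Z_t(\pi_0)=2^{-t}$ and $Z_t^*=(1-p)^t$. Hence $r=\log(2-2p)$, and the critical restart probability without look-ahead is $(1-2p)/(2-2p)$.

## 6. Conclusions

We have determined the worst-case trade-off between the size of a stabilising perturbation and the number of observations that it must read in advance. With look-ahead $L$, size $1/(L+1)$ suffices for every model with positive bounded potentials, and no smaller size does. For $L\ge1$ the optimum is attained by restarts from a distribution with at most $L+1$ atoms.

Computing the restart law requires a global optimisation over the state space, and we make no claim about its cost. The stabilised filter also need not stay close to the original one. Under bounded likelihood ratios, Corollary 5.4 says exactly when rare restarts can keep it close.

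The optimal rates of forgetting remain open. At the threshold, the best model-independent rate for restarts lies between $(t+1)^{-1}$ and $(t+1)^{-1/(3L^2)}$. Above the threshold, we do not know whether the factor $L^{-2}$ in Theorem 3.3 can be improved.

## Appendix A. Proof of Lemma 4.2

Put $f_s=(g_s+\epsilon)/(m+\epsilon)$, so that $f_s\le1$ and $g_s'\le(m+\epsilon)f_s$. Unless $Y_s=\chi(x)$, we have $f_s(x)\le2/m$. So (4.1) gives $\mathbb E[f_s(x)|\mathcal F_{s-1}]\le\beta$ for every $x$. Conditioning successively, we obtain for every deterministic path $(x_s)$

$$
\mathbb E\Big[\prod_{s=p+1}^{p+n}f_s(x_s)\,\Big|\,\mathcal F_p\Big]\le\beta^n. \tag{A.1}
$$

We have $Z_t'(\pi_0)\le(m+\epsilon)^tF_t$, where

$$
F_t=\int\pi_0(dx_0)\prod_{s=1}^t\kappa_s'(dx_s|x_{s-1})f_s(x_s).
$$

The variable $F_t$ is measurable, because it depends on finitely many observations from a finite alphabet.

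The kernel $\kappa\wedge\kappa_s'$ has mass at least $1-\epsilon$ at every state. Rescale it to have mass exactly $1-\epsilon$, and call the result $\kappa_s^0$. Then

$$
\kappa_s'=\kappa_s^0+\kappa_s^1,\qquad\kappa_s^0\le\kappa,
$$

where $\kappa_s^1$ is a nonnegative kernel of mass $\epsilon$. Both parts are $\mathcal F_{s+L-1}$-measurable.

Expand $F_t$ according to the times $u_1<\dots<u_j$ at which $\kappa^1$ is used. Put $u_{j+1}=t+1$, $k_0=u_1-1$ and $k_i=u_{i+1}-u_i$. We claim that the expectation of the corresponding term is at most

$$
\beta^{k_0}\alpha_{k_1}\cdots\alpha_{k_j}. \tag{A.2}
$$

After the first $k_0$ steps the expected mass is at most $\beta^{k_0}$, by $\kappa_s^0\le\kappa$ and (A.1). Now consider a segment that begins at $u=u_i$ and has length $k=k_i$. Let $\gamma$ be the random measure on the state at time $u-1$ produced by the earlier steps, and let $|\gamma|$ be its mass. The measure $\kappa_u^1\gamma$ is $\mathcal F_{u+L-1}$-measurable and has mass $\epsilon|\gamma|$.

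- If $k\le L$, bound every $f_s$ in the segment by $1$. The mass at the end of the segment is at most $\epsilon(1-\epsilon)^{k-1}|\gamma|$.
- If $k>L$, bound every $\kappa_s^0$ in the segment by the deterministic kernel $\kappa$, and bound its first $L$ factors $f_s$ by $1$. By Fubini's theorem and (A.1), the conditional expectation of the final mass given $\mathcal F_{u+L-1}$ is at most $\epsilon\beta^{k-L}|\gamma|$.

In both cases the segment multiplies the expected mass by at most $\alpha_k$. This proves (A.2).

Summing (A.2) gives

$$
\sum_{t\ge0}z^{-t}\,\mathbb EF_t\le\sum_{k_0\ge0}(\beta/z)^{k_0}\sum_{j\ge0}A(z)^j<\infty.
$$

Hence $z^{-t}F_t\to0$ almost surely, and the lemma follows. ∎

## Appendix B. Proof of Proposition 4.5

Here $\eta=1/L$ and $Z_{u-1}(\mu)\le m^{u-1}$. By (2.4), every prior $\mu$ satisfies $Z_t'(\mu)\le(1-\epsilon)^tm^t\Lambda$, where

$$
\Lambda=\sum_{j\ge0}\ \sum_{1\le u_1<\dots<u_j\le t}\ \prod_{i=1}^j\frac1L\cdot\frac{(b_{u_i,u_{i+1}},\nu_{u_i})}{m^{k_i}},\qquad k_i=u_{i+1}-u_i.
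$$

Each quotient $(b_{u_i,u_{i+1}},\nu_{u_i})/m^{k_i}$ is at most $1$, and we use this bound when $k_i\le L$. When $k_i>L$, the quotient is $\mathcal F_{u_{i+1}-1}$-measurable. Since $g_s/m\le f_s$, (A.1) shows that its conditional expectation given $\mathcal F_{u_i+L-1}$ is at most $\beta^{k_i-L}$. Conditioning from the last factor to the first, we obtain

$$
\mathbb E\Lambda\le\Lambda_m:=\sum_{j\ge0}\ \sum_{1\le u_1<\dots<u_j\le t}\ \prod_{i=1}^j\frac{\beta^{(k_i-L)^+}}{L}.
$$

This bound does not depend on the scheme. As $m\to\infty$ it converges to $\sum_{n=0}^tq_n\le t+1$, where $q_n$ is the probability that a random walk from $0$ with steps uniform on $\{1,\dots,L\}$ visits $n$.

Choose $y$ such that $\Lambda\le\Lambda_m$. Let $\ell\to\infty$ through integers with $\chi_{\ell-j}=y_j$ for $1\le j\le t$, and take $\mu=\pi_0(\cdot\,|J_\ell)$. By (4.2), the paths that visit $J_{\ell-1},\dots,J_{\ell-t}$ without restarting contribute $(1-o(1))(1-\epsilon)^tm^t$ to $Z_t'(\mu)$. Therefore

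$$
\Phi'_{t|0}(\mu)(J_{\ell-t})\ge\frac{1-o(1)}{\Lambda_m}.
$$

On the other hand, $\Phi'_{t|0}(\pi_0)$ is a fixed probability measure and the intervals are disjoint, so $\Phi'_{t|0}(\pi_0)(J_{\ell-t})\to0$. The supremum in the proposition is thus at least $1/\Lambda_m$. ∎

## Appendix C. Proof of (5.3)

Fix $x_*\in\mathcal X$, and consider a factor $(b_{u,u+k},\nu_u)$ in (2.4). Bound its first $k\wedge L$ potentials by $R\,g_s(y_s|x_*)$. This gives $(b_{u,u+k},\nu_u)\le R^Lq_{u,k}$, where

$$
q_{u,k}=\prod_{s=u}^{u+(k\wedge L)-1}g_s(y_s|x_*)\times\begin{cases}1,&k\le L,\\ \big(b_{u+L,u+k},\ \kappa_{u+L}\cdots\kappa_{u+1}\nu_u\big),&k>L.\end{cases}
$$

The law $\nu_u$ depends only on $y_{1:u+L-1}$. In both cases, therefore, $q_{u,k}$ is a function of $y_{1:u+k-1}$, and it is a probability density in $y_{u:u+k-1}$ for each value of $y_{1:u-1}$.

Substitute these bounds in (2.4). We obtain $Z_t'(\pi_0)\le\bar Z_t$ for a function $\bar Z_t$ of $y_{1:t}$. Integrating each term from its last segment to its first gives

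$$
\int\bar Z_t\,d\lambda^{\otimes t}=(1-\epsilon)^t\sum_{j=0}^t\binom tj(\eta R^L)^j=(1-\epsilon+\epsilon R^L)^t.
$$

Under $\mathbb P$, the density of $Y_{1:t}$ is $Z_t(\pi_0)$. Hence

$$
\mathbb E\big[\bar Z_t/Z_t(\pi_0)\big]\le(1-\epsilon+\epsilon R^L)^t.
$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\bar Z_t/Z_t(\pi_0)\le t^2(1-\epsilon+\epsilon R^L)^t$ for all large $t$. This proves (5.3). ∎
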